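# Faster Sampling Can Stall a Command Governor: A Sharp Lower Bound for Exact and Nearly Optimal Implementations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robust to early termination command governor (ROTEC) lets a Command Governor (CG) run with a short sampling period on a shared processor, and its performance target is the exactly solved, rapidly sampled CG. This paper shows that approaching this target can make tracking arbitrarily poor. We construct a fixed stable plant with four states, two commands and one constrained output, together with a reference step applied from rest. For small sampling period $\Delta$ and small optimality gap $\delta$, every feasible, cost-nonincreasing implementation of the CG has settling time and tracking cost of order at least $1/(\Delta+\sqrt\delta)$. The bound covers the exact CG, and it covers ROTEC when its solver is accurate and its constraint tightening is small. For large enough steps it persists under any weighting matrix and under small perturbations of the plant. In the continuous-time limit, the command can stay at a constant distance from the reference forever. The rate is sharp: on every fixed stable plant, a CG that discards improvements of at most $\delta$ completes admissible steps from rest in time $O(1/(\Delta+\sqrt\delta))$.

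## 1. Introduction

A Command Governor (CG) keeps a pre-stabilized system within its constraints by replacing the desired reference with the nearest command that is safe to hold. On an embedded processor, two resources determine how faithfully this can be done: 1) how often the command is updated; and 2) how accurately the optimization problem is solved. It is natural to expect that tracking improves, or at least approaches a finite limit, as both resources grow. This paper examines that expectation.

### 1.1. Prior Work on Early Termination

Hosseinzadeh, Sinopoli, Kolmanovsky and Baruah [1] developed ROTEC, which solves a tightened CG problem by a primal-dual flow whose iterates remain feasible. Since the flow can be stopped at any moment, schedulability no longer forces a long sampling period. In their simulations, the tracking cost improves when the sampling period is shortened or the flow is made faster. The approach was extended to model predictive control in [2], and its discrete-time implementation was studied in [3]. The guarantees in these works concern feasibility and convergence. They do not bound the tracking cost uniformly in the sampling period.

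### 1.2. Prior Work on Convergence and Fast Sampling

Finite-time convergence of the exact CG to a constant admissible reference goes back to Bemporad, Casavola and Mosca [4]; see also the survey [5]. Garone and Kolmanovsky [6] extended it to inexact solvers by means of an acceptance test, which ROTEC adopts. These results are qualitative and hold for a fixed sampling period.

Several governors for nonlinear systems obtain finite-time convergence by discarding small updates [7, 8]. In particular, Li, Kolmanovsky and Girard [8] require each update to lower the cost by a fixed amount. For constrained optimal control of linear systems, Yuz et al. [9] showed that performance has a well-defined limit under fast sampling. We show that the tracking cost of a CG need not have a finite limit.

### 1.3. Proposed Construction

We build a plant whose safe commands form, approximately, a unit disc. The CG selects the point of the disc nearest to the reference. The plant reacts like a gyroscope, moving the centre of the disc sideways.

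The binding constraint is always a peak of the predicted output about one time unit ahead, and each update postpones this peak. Because the peak is an interior maximum, one sampling period relaxes it by only $O(\Delta^2)$. The command therefore approaches the reference at speed $O(\Delta)$, while the actual output stays below 28% of its limit.

### 1.4. Contribution

All results concern a fixed nominal loop, a constant admissible reference and a start from rest. The main contributions are:

1. an explicit lower bound of order $1/(\Delta+\sqrt\delta)$, for small $\Delta$ and $\delta$, that holds for every $\delta$-optimal governor on one plant (Theorem 1);
2. the corresponding bound for accurately solved ROTEC, including its tightening and acceptance test (Theorem 2);
3. extensions to arbitrary weights, to nearby plants and to the continuous-time CG, for large enough steps (Theorem 3 and Corollary 1); and
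4. a matching upper bound for every stable plant, which also shows that the effect requires at least two commands (Theorem 4).

To the best of our knowledge, the divergence of the CG's settling time under fast sampling has not been reported before. Theorem 4 is a quantitative form of the convergence argument of [4, 6], combined with a threshold of the type used in [8]. Our results do not conflict with the safety guarantee of [1]. They show that shortening the sampling period and improving the solver cannot, by themselves, yield a uniform performance guarantee.

### 1.5. Organization

Section 2 formulates the problem, and Section 3 describes the governors under study. Section 4 gives the construction and proves the lower bounds. Section 5 proves the upper bound. Section 6 evaluates the bounds on an example, and Section 7 concludes.

### 1.6. Notation

Time is denoted by $t$, the sampling index by $k$, and prediction time by $\tau$. The Euclidean norm and inner product are $|a|$ and $a\cdot b$, and $\|a\|_Q^2=a^\top Qa$. We identify $\mathbb R^2$ with $\mathbb C$ and write $\mathrm j$ for the imaginary unit.

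## 2. Problem Formulation

### 2.1. Setting

Consider the pre-stabilized system
$$\dot x=Ax+Bu,\qquad y=Cx+Fu, \tag{1}$$
where $A$ is Hurwitz and none of the matrices depends on the sampling period $\Delta$. The constraints are $y_i\le\bar y_i$, with $\bar y_i>0$. The command $u=v(k)$ is held on $[k\Delta,(k+1)\Delta)$, and $x_k:=x(k\Delta)$.

Let $\hat y(\tau|x,v)$ be the output at time $\tau$ from state $x$ under the constant input $v$. It is affine in $v$, and its linear part is the step response $H(\tau)$.

Fix $\epsilon\in(0,1/2]$. A command $v$ is *steady-state admissible* if $H_i(\infty)v\le(1-\epsilon)\bar y_i$ for all $i$. The system starts at the equilibrium of $v(-1)=v_0$, and the reference $r\neq v_0$ is constant. Both $v_0$ and $r$ are steady-state admissible. The weight $Q$ is scaled so that $Q\succeq I$, and $D:=\|v_0-r\|_Q$.

**Remark 1.** The model of [1] includes a one-sample actuation delay. With the gains $K=0$ and $G=I$ in that model, the delay does not change the command sequence. Indeed, the state at which $v(k)$ takes effect is known when $v(k)$ is computed, and it plays the role of $x_k$. The one additional constraint, on the current output, does not involve $v(k)$ and was enforced at the preceding step.

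### 2.2. Goal of This Paper

We measure performance by the settling time and by the index used in [1]:
$$T:=\Delta\cdot\min\{k\ge0: v(k)=r\},\qquad \mathrm{PI}:=\Delta\sum_{k\ge0}|v(k)-r|^2 .$$
We set $T=\infty$ if $r$ is never applied. The goal is to determine the worst-case behavior of $T$ and PI as the sampling period and the optimization error tend to zero.

## 3. Conventional and Nearly Optimal Command Governors

The safe commands at state $x$ form the closed convex set
$$S(x):=\{v\text{ steady-state admissible}:\ \hat y_i(s\Delta|x,v)\le\bar y_i\ \ \forall i,\ s=0,1,\dots\}.$$
This is the section at $x$ of the set $\tilde O_\infty$ in [1]. Write $S_k:=S(x_k)$. The conventional CG applies
$$v^*(k):=\arg\min_{v\in S_k}\|v-r\|_Q,\qquad J_k:=\|v^*(k)-r\|_Q .$$

We have $v_0\in S_0$, and $v(k)\in S_k$ implies $v(k)\in S_{k+1}$. Thus the previous command is always available.

**Definition 1.** A governor is *$\delta$-optimal* if, for every $k$,
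$$v(k)\in S_k,\qquad \|v(k)-r\|_Q\le\min\{J_k+\delta,\ \|v(k-1)-r\|_Q\}.$$

No restriction is placed on the algorithm, its memory or its offline computations. The conventional CG is the case $\delta=0$.

The acceptance test of [1, 6] for a candidate $v$ is
$$\|v-r\|_Q^2+\|v-v(k-1)\|_Q^2\le\|v(k-1)-r\|_Q^2 . \tag{2}$$
The point $v^*(k)$ passes this test, because it is the projection of $r$ onto a convex set containing $v(k-1)$.

## 4. Proposed Construction

We first define the plant and prove the lower bound for $\delta$-optimal governors. We then treat ROTEC, perturbations and the continuous-time limit. Throughout this section, $r=0$, $\omega\ge100$ and $\omega\Delta\le0.01$. Except in Subsection 4.4, $Q=I$.

### 4.1. The Plant

The plant has states $c,p\in\mathbb C$, input $u\in\mathbb C$ and one real output:
$$\dot c=p-\mathrm j\omega(u-c),\qquad \dot p=(\mathrm j\omega-2)p+(u-c),\qquad y=e\operatorname{Re}p . \tag{3}$$
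Here $e$ is Euler's number. The constraint is $-1\le y\le1$. The equilibrium of a constant input $v$ is $(c,p)=(v,0)$, so every command is steady-state admissible.

For a constant input $v$, put $w:=v-c$, $q:=w-p$ and $\mu:=-1+\mathrm j\omega$. Then $\dot q=\mu q$ and $\dot p=\mu p+q$. Hence the plant is stable, and
$$\hat y(\tau|x,v)=e\operatorname{Re}\big[e^{\mu\tau}(p+\tau q)\big]=e^{1-\tau}\operatorname{Re}\big[e^{\mathrm j\omega\tau}\big(\tau w+(1-\tau)p\big)\big]. \tag{4}$$
In particular,
$$H(\tau)d=h(\tau)\operatorname{Re}(e^{\mathrm j\omega\tau}d),\qquad h(\tau):=\tau e^{1-\tau}.$$
The function $h$ is unimodal, with maximum $h(1)=1$.

**Remark 2.** The transfer from $v_0$ to $0$ can be performed quickly. Move along the segment in equal steps $d$ with $|d|\le\sin(\omega\Delta/2)$. Every sampled prediction then has the form $\operatorname{Re}(d\Sigma)$, where
$$\Sigma=\sum_{s=s_1}^{s_2}h(s\Delta)e^{\mathrm j\omega s\Delta}.$$
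Summation by parts and unimodality give $|1-e^{\mathrm j\omega\Delta}|\,|\Sigma|\le2$, so $|d\Sigma|\le1$. The ramp therefore satisfies $v(k)\in S_k$ and passes (2). With the fewest such steps, it has $T\le D\Delta/\sin(\omega\Delta/2)\le2.01D/\omega$.

### 4.2. Properties

The lower bound rests on three lemmas. Lemma 1 describes $S(x)$ when $p$ is small. Lemma 2 shows that nearly optimal commands keep $p$ small. Lemma 3 shows that little progress is possible while $p$ is small.

**Lemma 1.** *Suppose that $|p|\le0.1$. Then:*

*(a) $\{v:|v-c|\le0.993\}\subseteq S(x)\subseteq\{v:|v-c|\le1.002\}$.*

*(b) If $v\in S(x)$ and $|\hat y(\tau|x,v)|=1$, then $\tau>1/2$ and $|\hat y(\tau|x,c)|\le0.083$.*

*(c) If $v\in S(x)$, then $|\partial_\tau^2\hat y(\tau|x,v)|\le M:=1.07\omega^2$ for all $\tau\ge0$.*

*Parts (a) and (b) remain true if each prediction, including the steady-state one, is changed by an affine function of $v$ whose magnitude is at most $10^{-4}$ on $|v-c|\le2$.*

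*Proof.* We include the perturbation in the proofs of (a) and (b). The magnitude of (4) is at most
$$E(\tau):=e^{1-\tau}\big(\tau|w|+0.1|1-\tau|\big).$$

(a) Let $|w|\le0.993$ and $\xi:=\tau-1$. Then $E\le e^{-\xi}(0.993+\alpha\xi)$, where $\alpha=1.093$ for $\xi\ge0$ and $\alpha=0.893$ for $\xi\le0$. The maximum of this expression over real $\xi$ is $\alpha e^{0.993/\alpha-1}$, which is below $0.999$ for both values of $\alpha$. This proves the first inclusion.

For the second, let $v\in S(x)$ with $|w|\le2$. Choose $\tau_0$ with $|\tau_0-1|\le\pi/(2\omega)$ such that $e^{\mathrm j\omega\tau_0}w$ is real. Let $\tau$ be a multiple of $\Delta$ nearest to $\tau_0$. Then $|\tau-1|\le0.016$ and $\omega|\tau-\tau_0|\le0.005$. The constraint at $\tau$ gives
$$|w|\cos(0.005)\le1.0001\,\frac{e^{\tau-1}}{\tau}+0.1\,\frac{|1-\tau|}{\tau}\le1.00024+0.00163 .$$
Thus $|w|<1.002$. Since $S(x)$ is convex and contains $c$, it has no point with $|w|>2$ either.

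(b) For $|w|\le1.002$ and $\tau\le1/2$, we have $E(\tau)\le e^{1-\tau}(0.1+0.902\tau)$. This bound increases on $[0,1/2]$ and is below $0.91$ at $\tau=1/2$. Hence the prediction can have magnitude 1 only when $\tau>1/2$. For such $\tau$,
$$|\hat y(\tau|x,c)|\le0.1e^{1-\tau}|1-\tau|+10^{-4}\le0.083 .$$

(c) The estimate in (a) gives $E\le0.999+0.009h\le1.008$ for $|w|\le1.002$. Also $|q|\le1.102$. Differentiating (4) twice, we obtain
$$|\partial_\tau^2\hat y|\le1.008|\mu|^2+2e(1.102)|\mu|\le1.07\omega^2 .\qquad\blacksquare$$

To control $p$, define
$$n:=c/|c|,\qquad P:=p+\mathrm jn/\omega .$$
Note that $|P|\le0.09$ implies $|p|\le0.1$.

**Lemma 2.** *Suppose that $|P(k\Delta)|\le0.09$, $J_k\ge100$, $v(k)\in S_k$ and $|v(k)|\le J_k+10^{-4}$. Then $|P(t)|\le0.09$ for all $t\in[k\Delta,(k+1)\Delta]$.*

*Proof.* Let $w(t):=v(k)-c(t)$. At $t=k\Delta$, Lemma 1(a) shows that $c$ and $c-0.993n$ belong to $S_k$. Therefore $100\le J_k\le|c|-0.993$. Since $|c|+n\cdot w=n\cdot v(k)\le J_k+10^{-4}$, we get
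$$n\cdot w\le-0.9929 . \tag{5}$$
Consequently $|w+n|^2\le1.002^2-2(0.9929)+1<0.135^2$ at $t=k\Delta$.

During the sampling interval, (3) gives $\frac{d}{dt}(|w|^2+|p|^2)=-4|p|^2\le0$. Hence
$$|\dot c|=|\dot w|\le\sqrt{\omega^2+1}\,\sqrt{1.002^2+0.1^2}\le1.01\omega .$$
So $c$ and $w$ move by at most $0.0101$, and $|c|\ge100$ throughout the interval. It follows that $|\dot n|\le|\dot c|/100\le0.0101\omega$ and that $|w+n|\le0.146$ throughout.

Substituting $p=P-\mathrm jn/\omega$ into (3) yields
$$\dot P=(\mathrm j\omega-2)P+(w+n)+\mathrm j(2n+\dot n)/\omega .$$
The last two terms have total magnitude at most $0.146+0.02+0.0101<0.18$. Since $\operatorname{Re}(\mathrm j\omega-2)=-2$, variation of constants preserves the bound $|P|\le0.18/2$. $\blacksquare$

**Lemma 3.** *Let $\gamma:=\omega\Delta+\sqrt\delta\le0.01$. Suppose that $|p(k\Delta)|\le0.1$, $J_k>0$, $v(k)\in S_k$ and $|v(k)|\le J_k+\delta$. Then*
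$$J_{k+1}\ge J_k-2\omega\gamma\Delta .$$

*Proof.* Let $\nu:=v^*(k)/J_k$. The predictions converge to their steady-state values uniformly on bounded sets, and the steady-state constraint is inactive. Thus $S_k$ is defined near $v^*(k)$ by finitely many linear inequalities.

List the active ones as $\varsigma_i\hat y(\tau_i|x_k,v^*(k))=1$, where $\varsigma_i=\pm1$ and $\tau_i$ is a multiple of $\Delta$. The Karush–Kuhn–Tucker conditions provide $\lambda_i\ge0$ such that
$$\nu\cdot d=-\sum_i\lambda_i\varsigma_iH(\tau_i)d\qquad\text{for all }d. \tag{6}$$
Define the slacks $f_i(\tau|x,v):=1-\varsigma_i\hat y(\tau|x,v)$. By (6), for every state $x$ and all $v,v'$,
$$\sum_i\lambda_i\big[f_i(\tau_i|x,v)-f_i(\tau_i|x,v')\big]=\nu\cdot(v-v'). \tag{7}$$
Taking $x=x_k$ and $v'=v^*(k)$ gives
$$\sum_i\lambda_if_i(\tau_i|x_k,v)=\nu\cdot(v-v^*(k))=\nu\cdot v-J_k . \tag{8}$$
With $v=c$ in (8), Lemma 1(a) and (b) yield $\sum_i\lambda_i\le1.002/0.917<1.1$.

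Now abbreviate $f_i(\tau):=f_i(\tau|x_k,v(k))$. With $v=v(k)$, (8) yields $\sum_i\lambda_if_i(\tau_i)\le\delta$. Since $v(k)$ is the applied command, $f_i(\tau_i|x_{k+1},v(k))=f_i(\tau_i+\Delta)$.

Apply (7) with $x=x_{k+1}$, $v=v^*(k+1)$ and $v'=v(k)$. The slacks of $v^*(k+1)$ are nonnegative, so (8) gives
$$J_{k+1}\ge\nu\cdot v^*(k+1)\ge J_k-\sum_i\lambda_i\big[f_i(\tau_i+\Delta)-f_i(\tau_i)\big].$$

Put $\ell:=\lfloor\sqrt\delta/(\omega\Delta)\rfloor+1$. By Lemma 1(b), $\ell\Delta\le\gamma/\omega<1/2<\tau_i$. Each $f_i$ is nonnegative at the multiples of $\Delta$, and $|f_i''|\le M$. The lemma in the Appendix therefore gives
$$J_k-J_{k+1}\le\frac\delta\ell+\frac{\ell+1}{2}M\Delta^2\sum_i\lambda_i . \tag{9}$$
The right side is at most $\omega\Delta\sqrt\delta+1.2\,\omega\Delta(\omega\Delta+\sqrt\delta/2)\le2\omega\gamma\Delta$. $\blacksquare$

The following theorem is the main result.

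**Theorem 1.** *Consider plant (3) with $\omega\ge100$, $Q=I$, $r=0$ and $D>102$. Suppose that $\gamma:=\omega\Delta+\sqrt\delta\le0.01$, and set $t^*:=(D-102)/(2\omega\gamma)$. Every $\delta$-optimal governor satisfies*
$$|v(k)|\ge J_k\ge D-2-2\omega\gamma\,k\Delta\qquad\text{whenever }k\Delta\le t^*, \tag{10}$$
*and $|y(t)|\le0.28$ on $[0,t^*]$. Consequently,*
$$T\ge\frac{D-102}{2\omega\gamma},\qquad \mathrm{PI}\ge\frac{(D-2)^3-10^6}{6\omega\gamma}. \tag{11}$$

*Proof.* We prove (10) together with $|P(k\Delta)|\le0.09$ by induction. Initially $c=v_0$ and $p=0$. Thus $|P|=1/\omega$, and $J_0\ge D-1.002$ by Lemma 1(a).

If both statements hold at $k$ and $k\Delta\le t^*$, then $J_k\ge100$. Lemmas 2 and 3 give both statements at $k+1$. Lemma 2 also gives $|y|\le0.1e<0.28$ over the whole interval.

The bound on $T$ follows from (10). For PI, the left Riemann sum of the decreasing function $(D-2-2\omega\gamma t)^2$ is at least its integral over $[0,t^*]$. $\blacksquare$

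**Remark 3.** The setting of [1] also asks for a compact constraint set and an observable delay-augmented model. Both are obtained by adding the two inputs to the output vector, with limits $\pm4(D+4)$. These limits are inactive in all the arguments above, since $|c|\le D+2$. Observability of the sampled pair $(c,p)$ follows from (4), because $0<\omega\Delta<\pi$.

### 4.3. ROTEC and the Acceptance/Rejection Mechanism

ROTEC aims at the minimizer $v^\dagger(k)$ of the CG problem with every constraint tightened by $1/\beta$. Let $\tilde v(k)$ be its iterate at termination. If $\tilde v(k)$ passes (2), it is applied. Otherwise ROTEC applies $v(k-1)$ or an earlier iterate that passed (2).

A rejection could conceivably move the command away from optimality and so end the stall. The next lemma will rule this out.

**Lemma 4.** *Suppose that $|p(k\Delta)|\le0.1$ and $J_k>0$. Then every $v\in S_k$ satisfies*
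$$|v-v^*(k)|^2\le32\big(\omega^2\Delta^2+|v|-J_k\big).$$

*Proof.* We use the multipliers from the proof of Lemma 3. Let $d:=v-v^*(k)$ and $g:=\nu\cdot d$. Then $0\le g\le\min\{|v|-J_k,\ 2.004\}$.

Since $h\le1$, (6) implies $\sum_i\lambda_i\ge1$. By (8), some active index $i$ has $f_i(\tau_i|x_k,v)\le g$, and hence $|H(\tau_i)d|\le g$.

Lemma 1 gives $h(\tau_i)\ge0.917/1.002$. Since $|h'|\le1$ on $[1/2,\infty)$, both $h(\tau_i)$ and $h(\tau_i+\Delta)$ exceed $0.9$. With $X:=e^{\mathrm j\omega\tau_i}d$, we obtain $|\operatorname{Re}X|\le g/0.9\le1.6\sqrt g$.

Apply the lemma in the Appendix to the slacks of $v$ and of $v^*(k)$, with $\ell=\lfloor\sqrt g/(\omega\Delta)\rfloor+1$. This is allowed because $\ell\Delta<1/2$. It gives
$$|H(\tau_i+\Delta)d-H(\tau_i)d|\le g/\ell+M\Delta^2(\ell+1)\le2.2\,\omega\Delta(\omega\Delta+\sqrt g).$$
The difference on the left equals
$$\big[h(\tau_i+\Delta)\cos(\omega\Delta)-h(\tau_i)\big]\operatorname{Re}X-h(\tau_i+\Delta)\sin(\omega\Delta)\operatorname{Im}X .$$
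The coefficient of $\operatorname{Re}X$ has magnitude at most $\Delta+(\omega\Delta)^2/2\le0.02\,\omega\Delta$. That of $\operatorname{Im}X$ has magnitude at least $0.89\,\omega\Delta$.

Hence $|\operatorname{Im}X|\le2.6(\omega\Delta+\sqrt g)$, and so $|d|=|X|\le4(\omega\Delta+\sqrt g)$. Squaring gives the claim. $\blacksquare$

**Theorem 2.** *Consider the plant and transfer of Theorem 1. Let*
$$\gamma:=2\big(\omega\Delta+\sqrt{\varrho+1/\beta}\big)\le0.01,$$
*and define $t^*$ as before. Suppose that, whenever $k\Delta\le t^*$, the iterates of ROTEC lie in $S_k$ and $|\tilde v(k)-v^\dagger(k)|\le\varrho$. Then (10) and (11) hold for ROTEC with this value of $\gamma$.*

*Proof.* We repeat the induction of Theorem 1 with $\delta:=(\gamma-\omega\Delta)^2$. It suffices to show that $|p(k\Delta)|\le0.1$ and $J_k\ge100$ imply $|v(k)|\le J_k+\delta$.

By (4), $|\hat y(\tau|x_k,c)|\le0.28$ for all $\tau$. So the point $v^*(k)+(1.5/\beta)(c-v^*(k))$ satisfies the tightened constraints. Thus $v^\dagger(k)$ exists, and
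$$\tilde\alpha:=|\tilde v(k)|-J_k\le\varrho+2/\beta\le\delta .$$
This settles the case in which $\tilde v(k)$ is accepted.

Suppose that it is rejected, and let $\alpha:=|v(k-1)|-J_k$. The applied command satisfies $|v(k)|\le J_k+\alpha$, so we may assume $\alpha>\tilde\alpha$. The failure of (2) and Lemma 4 give
$$200(\alpha-\tilde\alpha)\le|v(k-1)|^2-|\tilde v(k)|^2<|v(k-1)-\tilde v(k)|^2\le64\big(2\omega^2\Delta^2+\alpha+\tilde\alpha\big).$$
Therefore
$$\alpha\le2\tilde\alpha+\omega^2\Delta^2\le4(\varrho+1/\beta)+\omega^2\Delta^2\le\delta .\qquad\blacksquare$$

**Remark 4.** Theorem 2 does not depend on the convergence rate of the flow, its discretization or its warm start. It applies to any improved solver placed inside the same acceptance mechanism. Along any sequence of such designs with $\Delta\to0$, $\varrho\to0$ and $\beta\to\infty$, the tracking cost diverges.

### 4.4. Other Weights and Nearby Plants

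The next theorem shows that the effect does not depend on the choice $Q=I$, on the repeated poles of (3), or on its zero steady-state gain.

**Theorem 3.** *Let $\omega\ge100$, let $Q\succeq I$ have largest eigenvalue $\chi$, and let $r=0$ and $D\ge2\cdot10^4\chi$. Consider any plant (1) with two inputs, one output, $F=0$ and constraint $|y|\le1$. Suppose that its impulse response is within $10^{-4}/(D+4)$ of that of (3) in $L^1(0,\infty)$. Then there is a constant $C_0>0$, independent of $\Delta$ and $\delta$, such that every $\delta$-optimal governor with $\omega\Delta+\sqrt\delta\le0.005$ satisfies*
$$\min\{T,\mathrm{PI}\}\ge\frac{C_0}{\Delta+\sqrt\delta}.$$

*Proof.* Drive a copy of (3) with the same input, starting from $(c,p)=(v_0,0)$. Redefine $n:=Qc/|Qc|$ in the definition of $P$. We repeat the induction of Theorem 1 for as long as $J_k\ge10^4\chi$, with the additional hypothesis $|c(k\Delta)|\le D+2$.

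*Lemma 1.* All past commands have magnitude at most $D$, and $|v-c|\le2$ implies $|v|\le D+4$. So the predictions of the two plants differ by at most $10^{-4}$ on $|v-c|\le2$, and parts (a) and (b) hold. Part (c) holds with some $M$ independent of $k$, $\Delta$ and $\delta$, because the plant is stable and its state and commands are bounded.

*Lemma 2.* Let $\theta:=|Qc|/\|c\|_Q\ge1$. For all $w$,
$$0\le\|c+w\|_Q-\|c\|_Q-\theta\,n\cdot w\le\frac{\chi|w|^2}{2\|c\|_Q}.$$
We have $\|c\|_Q\ge J_k\ge10^4\chi$. Comparing $v(k)$ with the feasible point $c-0.993n$ gives
$$n\cdot w\le-0.993+\delta+5\cdot10^{-5},$$
which implies (5). During the interval, $|\dot n|\le\chi|\dot c|/\|c\|_Q\le|\dot c|/100$. The remainder of the proof of Lemma 2 is unchanged. It also gives $|c|\le|v(k)|+|w|\le D+2$ at the next sampling instant.

*Lemma 3.* Take $\nu:=Qv^*(k)/J_k$. Then $|\nu|\le\sqrt\chi$, and $\nu\cdot v\le\|v\|_Q$ with equality at $v^*(k)$. So (9) holds with $\sum_i\lambda_i\le1.1\sqrt\chi$. Hence $J_k-J_{k+1}\le C_1\Delta(\Delta+\sqrt\delta)$ for a constant $C_1$.

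Since $J_0\ge D-2\sqrt\chi$, the inequality $J_k\ge10^4\chi$ persists for a time of at least
$$\frac{D/2-2\sqrt\chi}{C_1(\Delta+\sqrt\delta)} .$$
During this time $|v(k)|\ge1$, which proves both bounds. $\blacksquare$

**Remark 5.** Finite combinations of $e^{-t},e^{-2t},\dots$ are dense in $L^1(0,\infty)$, as the substitution $z=e^{-t}$ reduces this to the density of polynomials in $L^1(0,1)$. Theorem 3 therefore includes plants, of possibly high order, whose poles are all real and distinct.

### 4.5. Continuous-Time Limit

Let $S^0(x)$ be the set of commands for which $|\hat y(\tau|x,v)|\le1$ for all real $\tau\ge0$. The continuous-time CG is the feedback $u=\arg\min_{v\in S^0(x)}|v|$.

**Corollary 1.** *For the plant and transfer of Theorem 1, the continuous-time CG has a closed-loop solution on $[0,\infty)$ along which $|u(t)|$ is constant and at least $D-2$.*

*Proof.* Take $\delta=0$ and let $\Delta\to0$, so that $t^*\to\infty$. On $[0,t^*]$ the state trajectories are uniformly Lipschitz and satisfy $|p|\le0.1$ and $|c|\le D+2$. A subsequence therefore converges locally uniformly.

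Let $x_\Delta\to x$ within this compact set. The sampled supremum of $|\hat y|$ converges to the supremum over $\tau\ge0$, uniformly for bounded $(x,v)$. So every limit of points of $S(x_\Delta)$ lies in $S^0(x)$.

Conversely, $|\hat y(\cdot|x,c)|\le0.28$. Hence any point of $S^0(x)$, moved a fixed positive fraction of the way to $c$, lies in $S(x_\Delta)$ for small $\Delta$. It follows that the minimizers converge to the unique minimizer over $S^0(x)$.

The inputs thus converge pointwise, and dominated convergence shows that the limit is a closed-loop solution. Finally, Lemma 3 gives $J_0-2\omega^2\Delta(k\Delta)\le J_k\le J_0$, and $J_0\ge D-2$. In the limit, $|u|$ is constant and at least $D-2$. $\blacksquare$

## 5. A Matching Upper Bound

We return to an arbitrary plant (1). For $\delta\ge0$, the *threshold governor* applies
$$v(k)=\begin{cases}v^*(k),&\text{if }v^*(k)=r\ \text{ or }\ J_k<\|v(k-1)-r\|_Q-\delta,\\ v(k-1),&\text{otherwise.}\end{cases} \tag{12}$$
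It is $\delta$-optimal, and it coincides with the conventional CG when $\delta=0$.

Write $\tilde H:=H-H(\infty)$. Since $A$ is Hurwitz, there are $L,a>0$ such that $|\tilde H_i(\tau)d|\le Le^{-a\tau}\|d\|_Q$ for all $i$, $\tau$ and $d$. Define
$$b:=\frac{\epsilon\min_i\bar y_i}{L},\qquad \kappa:=\frac{2D}{b}\Big(\frac1a+\Delta\Big).$$

**Theorem 4.** *In the setting of Section 2, let $0\le\delta<b/2$. The threshold governor satisfies*
$$T\le\min\Big\{\frac{\kappa^2}{\Delta},\ \kappa\sqrt{\frac D\delta}\Big\}\le\frac{\kappa^2+\kappa\sqrt D}{\Delta+\sqrt\delta},\qquad \mathrm{PI}\le D^2T .$$
*If the command is scalar, then $T\le\kappa$.*

*Proof.* Define
$$d_k:=v(k)-v(k-1),\qquad W_k:=\sum_{l=0}^ke^{-a(k-l)\Delta}\|d_l\|_Q,\qquad W_{-1}:=0 .$$
By superposition,
$$\hat y(\tau|x_k,v)=H(\infty)v+\tilde H(\tau)\big(v-v(k-1)\big)+\sum_{l=0}^{k-1}\tilde H\big(\tau+(k-l)\Delta\big)d_l .$$
So a steady-state admissible $v$ belongs to $S_k$ whenever $\|v-v(k-1)\|_Q+e^{-a\Delta}W_{k-1}\le b$.

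Let $K$ be any positive integer such that $v(k)\ne r$ for all $k<K$. We claim that $W_k\ge b/2$ for these $k$. This is clear if $e^{-a\Delta}W_{k-1}\ge b/2$.

Otherwise, every point of the segment from $v(k-1)$ to $r$ within $Q$-distance $b/2$ of $v(k-1)$ is feasible. The point $r$ is not among them, since it would have been applied. Hence $J_k\le\|v(k-1)-r\|_Q-b/2$. Rule (12) then updates the command, and $\|d_k\|_Q\ge b/2$. This proves the claim.

Summing over $k<K$ and using $\Delta/(1-e^{-a\Delta})\le1/a+\Delta$, we obtain
$$K\Delta\le\frac\kappa D\sum_{k<K}\|d_k\|_Q . \tag{13}$$
Every applied command passes (2), so $\sum_k\|d_k\|_Q^2\le D^2$. If $N$ of the first $K$ increments are nonzero, (13) and the Cauchy–Schwarz inequality give $K\Delta\le\kappa\sqrt N$.

Now $N\le K$. Also $N\delta\le D$, because each of these updates lowers the distance to $r$ by more than $\delta$. These two inequalities give the two bounds on $T$. The distance to $r$ never increases, so $\mathrm{PI}\le D^2T$.

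For a scalar command, $v(k)$ lies between $v(k-1)$ and $r$. The sum in (13) is then at most $D$, and $T\le\kappa$. $\blacksquare$

**Remark 6.** Theorems 1 and 4 show that both exponents in $1/(\Delta+\sqrt\delta)$ are optimal. In particular, for the transfer of Theorem 1, the conventional CG has $T=\Theta(1/\Delta)$ and $\mathrm{PI}=\Theta(1/\Delta)$. Theorem 4 also provides a remedy: a fixed threshold $\delta\in(0,b/2)$ keeps the settling time bounded as $\Delta\to0$. We do not claim that the dependence on $D$ or on the plant parameters is sharp.

## 6. Numerical Illustration

Take plant (3) with $\omega=100$ and $D=1102$. Table 1 evaluates Theorems 1 and 2 and Remark 2. The entries are proved bounds, not simulation results. The value $\beta=10^5$ is the one used in the simulations of [1].

**Table 1.** Settling time for the same transfer.

| Governor | $\Delta$ | Settling time |
|---|---|---|
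| Conventional CG | $10^{-4}$ | $\ge500$ |
| Conventional CG | $10^{-5}$ | $\ge5000$ |
| Conventional CG | $10^{-6}$ | $\ge50000$ |
| ROTEC, $\beta=10^5$, $\varrho=10^{-6}$ | $10^{-5}$ | $\ge579$ |
| ROTEC, $\beta=10^7$, $\varrho=10^{-7}$ | $10^{-6}$ | $\ge4568$ |
| Ramp of Remark 2 | any $\Delta\le10^{-4}$ | $\le22.2$ |

The ramp obeys the same safety requirement and the same acceptance test as the other governors. The loss is thus caused by repeatedly choosing a command close to the optimum of the CG problem.

## 7. Conclusion

This paper determined how the worst-case performance of a command governor depends on its sampling period and optimization accuracy, for reference steps from rest on a fixed stable loop. On one four-state plant, every $\delta$-optimal governor needs time of order at least $1/(\Delta+\sqrt\delta)$ when $\Delta$ and $\delta$ are small. Accurately solved ROTEC obeys a corresponding bound. A threshold governor attains this order on every stable plant.

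For the conventional CG with a single command, as in the rollover study of [1], the settling time stays bounded under fast sampling. With two commands, a guarantee that is uniform in the sampling period requires, in general, a departure from the optimal command that does not vanish as sampling becomes faster.

## Appendix

The following is a sampled form of the classical inequality $|f'|^2\le2f\sup|f''|$ for nonnegative functions on the real line, usually attributed to Glaeser.

**Lemma.** *Let $f\in C^2[0,\infty)$ satisfy $|f''|\le M$ and be nonnegative at all multiples of $\Delta$. Let $\tau$ be a multiple of $\Delta$, and let $\ell\ge1$ be an integer with $\ell\Delta\le\tau$. Then*
$$|f(\tau+\Delta)-f(\tau)|\le\frac{f(\tau)}{\ell}+\frac{\ell+1}{2}M\Delta^2 .$$

*Proof.* For integers $s\ge-\ell$, let $d_s:=f(\tau+(s+1)\Delta)-f(\tau+s\Delta)$. The bound on $f''$ gives $|d_s-d_0|\le|s|M\Delta^2$. Summing forward and backward from $\tau$,
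$$0\le f(\tau+\ell\Delta)\le f(\tau)+\ell d_0+\tfrac12\ell(\ell-1)M\Delta^2,$$
$$0\le f(\tau-\ell\Delta)\le f(\tau)-\ell d_0+\tfrac12\ell(\ell+1)M\Delta^2 .$$
Dividing by $\ell$ bounds $d_0$ from both sides. $\blacksquare$
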